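# Convex inequalities and a randomized Hahn–Banach construction

Claude

*Autonomous unpublished manuscript*

**Contents**

Introduction
§ 1. Mean derivatives of sublinear functions
§ 2. Inconsistent systems of convex inequalities
§ 3. Extension and multiplier theorems under dependent choice
§ 4. Cases in which the Hahn–Banach Theorem cannot be avoided
References

## Introduction

The aim of this paper is to strengthen the basic theorem of Hoang Tuy's memoir [22, Theorem 2.3]. That theorem attaches continuous positive multipliers to every inconsistent system of convex inequalities satisfying an interior point condition (GS). It is a form of the Hahn–Banach Theorem. It gives no description of the multipliers, and it cannot be proved in ZF + DC, set theory with dependent choice only [20].

Much later work has weakened (GS), down to necessary and sufficient conditions ([5], [6], [7]), but the multipliers are still supplied by a separation theorem. We obtain a formula for them, and use it to remove the Hahn–Banach axiom for a large class of spaces.

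In Section 1 a sublinear function $p$ is differentiated successively in directions $\pm v_0,\pm v_1,\dots$, and the result is averaged over independent random signs. If these averages persistently fail to become linear, the directions contain a copy of the unit vector basis of some $\ell^1(\Gamma)$.

In Section 2 this is applied to a function $p$ attached to the system. Under Tuy's hypotheses alone, some such average, in general of transfinite length, is a multiplier. For systems with values in normed spaces we prove the following.

1. If the spaces contain no sequence equivalent to the basis of $\ell^1$, an ordinary sequence of directions suffices:
$$\ell(w)=\lim_{n\to\infty}2^{-n}\sum_{\varepsilon_i=\pm1}p^{\,\varepsilon_0v_0,\dots,\varepsilon_{n-1}v_{n-1}}(w).$$
It is enough that the spaces be generated by countably many bounded sets without such sequences. **This is proved in ZF + DC.**
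2. For an uncountable cardinal $\kappa$, at most $\kappa$ directions suffice for all systems with constraint space $Y$ and a real objective if and only if $Y$ contains no copy of the basis of $\ell^1(\kappa^+)$. For $\kappa=\aleph_0$ we prove this equivalence only under Martin's axiom $\mathrm{MA}_{\aleph_1}$.

Section 3 derives from the first result, in ZF + DC, the extension theorem for continuous sublinear functions on these spaces. The closest earlier results known to us concern separable spaces ([8], [2]) and uniformly Gâteaux smooth Banach spaces [18] in ZF, and Gâteaux smooth Banach spaces in ZF + DC (Dodu and Morillon [8]). We need no smooth norm. Our class contains all Asplund spaces, some of which have no equivalent Gâteaux smooth norm [12]. We do not claim that it contains all Gâteaux smooth spaces.

Section 4 refines Tuy's equivalence. Among hypotheses that exclude one separable Banach space, the exclusion of $\ell^1$ is the best possible. For duals of separable Banach spaces we determine exactly when ZF + DC suffices.

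Several ideas are borrowed. Iterated directional derivatives with fixed signs are Nesterov's lexicographic derivatives [19]. Splitting a measure until its extension becomes unique goes back to Keisler [15], Borodulin-Nadzieja [3], and Krupski and Plebanek [16]. With the axiom of choice, it is also known that bounded convex sets in the dual of a space without $\ell^1$ contain small convex combinations of weak\* slices [10]. Lemmas 1.4 and 1.5 adapt methods of Haydon [11], Argyros [1] and Fremlin [9]. The first part of Theorem 4.2 follows ideas of Bourgain [4].

All linear spaces are real. We indicate the axioms used in the main statements.

## § 1. Mean derivatives of sublinear functions

**1. One direction.** Let $E$ be a linear space. For a sublinear function $q:E\to\mathbb R$ and $v\in E$ put
$$q^v(w)=\lim_{t\to+\infty}\,[\,q(w+tv)-tq(v)\,].$$
This is the one-sided derivative of $q$ at $v$, evaluated at $w$. We write $q^{u,v}=(q^u)^v$, and so on.

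LEMMA 1.1.

(a) *The function $q^v$ is sublinear, $q^v\le q$, and $q^v(v)=q(v)=-q^v(-v)$.*

(b) *The set $\{v: q(v)+q(-v)=0\}$ is a subspace on which $q$ is linear. Every sublinear $q'\le q$ agrees with $q$ on it.*

(c) *The infimum of a decreasing family of sublinear functions is finite and sublinear.*

Proof. (a) The bracket decreases with $t\ge0$, starts at $q(w)$, and is at least $-q(-w)$. Sublinearity follows by rescaling and adding the parameters $t$. The values at $\pm v$ are immediate.

(b) For $v,v'$ in the set we have
$$q(v)+q(v')\ge q(v+v')\ge-q(-v-v')\ge q(v)+q(v'),$$
$$q(v)\ge q'(v)\ge-q'(-v)\ge-q(-v)=q(v).$$

(c) If $q'\le q$, then $q'(w)\ge-q(-w)$. So the infimum is finite, and sublinearity passes to the limit. ∎

The same proof applies to sublinear maps $q:E\to L^\infty(\mu)$, where $\mu$ is a probability measure. Inequalities then hold almost everywhere, and decreasing limits are lattice infima.

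**2. Families of directions.** Fix a sublinear function $p$ on $E$, and the seminorm
$$\rho(w)=\max\{p(w),p(-w)\}.$$
Let $(v_\alpha)_{\alpha<\theta}$ be a family in $E$ indexed by an ordinal. Let $\mu$ be the fair product measure on $\{-1,1\}^\theta$, with coordinates $\varepsilon_\alpha$. Define decreasing sublinear maps
$$P_\alpha:E\to L^\infty(\{-1,1\}^\alpha)\subset L^\infty(\mu)\qquad(\alpha\le\theta)$$
by $P_0=p$, by
$$P_{\alpha+1}(w)=\begin{cases}P_\alpha^{\,v_\alpha}(w)&\text{on }\{\varepsilon_\alpha=1\},\\ P_\alpha^{-v_\alpha}(w)&\text{on }\{\varepsilon_\alpha=-1\},\end{cases}$$
and by $P_\alpha(w)=\inf_{\beta<\alpha}P_\beta(w)$ at limit ordinals. Put
$$L_\alpha(w)=\int P_\alpha(w)\,d\mu,\qquad \delta_\alpha(w)=\tfrac12\,[L_\alpha(w)+L_\alpha(-w)].$$
We call $L_\theta$ the *mean derivative* of $p$ along the family. In particular,
$$L_n=2^{-n}\sum_{\varepsilon_i=\pm1}p^{\,\varepsilon_0v_0,\dots,\varepsilon_{n-1}v_{n-1}},\qquad L_\omega=\lim_nL_n. \tag{1.1}$$
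Only these cases are used when we work in ZF + DC.

Each $L_\alpha$ is sublinear, satisfies $L_\alpha\le p$, and depends only on the directions preceding $\alpha$. The functions $\delta_\alpha\ge0$ decrease with $\alpha$. Since $L_\alpha$ is Lipschitz for $\rho$, Lemma 1.1(b) shows that the zero set of $\delta_\alpha$ is a $\rho$-closed subspace on which $L_\alpha$ is linear.

Set
$$m_\alpha=\tfrac12[P_\alpha(v_\alpha)-P_\alpha(-v_\alpha)],\qquad r_\alpha=\tfrac12[P_\alpha(v_\alpha)+P_\alpha(-v_\alpha)]\ge0,$$
$$f_\alpha=m_\alpha+\varepsilon_\alpha r_\alpha .$$
Thus $m_\alpha$ and $r_\alpha$ are the midpoint and radius of the interval available in the usual one-step extension, and $f_\alpha$ is a random endpoint. Both $m_\alpha$ and $r_\alpha$ depend only on coordinates preceding $\alpha$.

LEMMA 1.2. *For every finitely supported family of scalars $(a_\alpha)$,*
$$\Big|\sum a_\alpha f_\alpha\Big|\le\rho\Big(\sum a_\alpha v_\alpha\Big)\quad\text{almost everywhere}. \tag{1.2}$$
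*Moreover,*
$$\int\varepsilon_\alpha f_\alpha\,d\mu=\int r_\alpha\,d\mu=\delta_\alpha(v_\alpha),\qquad \int\varepsilon_\alpha f_\beta\,d\mu=0\quad(\beta<\alpha). \tag{1.3}$$

Proof. By Lemma 1.1(a), $P_{\alpha+1}(v_\alpha)=f_\alpha=-P_{\alpha+1}(-v_\alpha)$. By Lemma 1.1(b), $P_\theta$ is linear on the span of the $v_\alpha$ and sends $v_\alpha$ to $f_\alpha$. Now $P_\theta\le p$ gives (1.2). Relations (1.3) follow from the independence of $\varepsilon_\alpha$ from the preceding coordinates. ∎

For finite indices these functions depend on finitely many signs, so (1.2) then holds everywhere.

**3. Copies of the basis of $\ell^1$.** A $\rho$-bounded family $(u_i)$ is called an *$\ell^1$-family* if there is $c>0$ such that
$$\rho\Big(\sum a_iu_i\Big)\ge c\sum|a_i|$$
for all finite sums. The same term is used with a norm in place of $\rho$.

We use Rosenthal's theorem [21]: *a uniformly bounded sequence of real functions on a set has either a pointwise convergent subsequence or a subsequence which is an $\ell^1$-family for the supremum norm.* Its usual proof, by the Nash-Williams theorem and a diagonal argument, is valid in ZF + DC.

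LEMMA 1.3 (ZF + DC). *Let $\theta=\omega$ and let $I\subset\omega$ be infinite. If $(v_n)_{n\in I}$ is $\rho$-bounded and $\delta_n(v_n)\ge c>0$ on $I$, then $(v_n)_{n\in I}$ contains an infinite $\ell^1$-family.*

Proof. By (1.2), the functions $f_n$, $n\in I$, are uniformly bounded. For $k<n$ in $I$, (1.3) gives
$$\int|f_n-f_k|\,d\mu\ge\int\varepsilon_n(f_n-f_k)\,d\mu\ge c .$$
By bounded convergence, no subsequence converges pointwise. Hence some subsequence is an $\ell^1$-family for the supremum norm. Inequality (1.2) transfers the lower estimate to the $v_n$. ∎

LEMMA 1.4 (ZFC). *Let $\theta=\kappa^+$ with $\kappa$ uncountable, and let $I\subset\theta$ be a stationary set of ordinals of cofinality $\omega_1$. If $(v_\alpha)_{\alpha\in I}$ is $\rho$-bounded and $\delta_\alpha(v_\alpha)\ge c>0$ on $I$, then it contains an $\ell^1$-family of cardinality $\kappa^+$.*

Proof. The classes $m_\alpha,r_\alpha$ have representatives depending on countably many coordinates below $\alpha$. For $\alpha\in I$ these coordinates lie below some $\beta(\alpha)<\alpha$. By Fodor's lemma, $\beta(\alpha)$ has a constant value $\beta$ on a stationary set $I'\subset I$.

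Take finitely many scalars $a_\alpha$, $\alpha\in I'$. The corresponding signs $\varepsilon_\alpha$ are independent of the coordinates below $\beta$. By Fubini's theorem we may therefore substitute any fixed signs for them in (1.2). Substituting the signs of the $a_\alpha$, then the opposite signs, and subtracting, we get
$$\sum|a_\alpha|\,r_\alpha\le\rho\Big(\sum a_\alpha v_\alpha\Big)\quad\text{almost everywhere}.$$
Integration completes the proof. ∎

LEMMA 1.5 (ZFC + $\mathrm{MA}_{\aleph_1}$). *Let $\theta=\omega_1$ and let $I\subset\theta$ be uncountable. If $(v_\alpha)_{\alpha\in I}$ is $\rho$-bounded and $\delta_\alpha(v_\alpha)>0$ on $I$, then it contains an uncountable $\ell^1$-family.*

Proof. After shrinking $I$, there are rationals $b$ and $c>0$ such that all the sets
$$C_\alpha=\{|m_\alpha-b|\le c,\ r_\alpha\ge2c\}\qquad(\alpha\in I)$$
have positive measure. We take $C_\alpha$ to depend only on coordinates below $\alpha$.

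Consider pairs $(F,W)$, where $F\subset\omega_1$ is finite and $W$ is a set of positive measure that depends on countably many coordinates and is invariant under sign changes in $F$. A pair is strengthened by enlarging $F$ and shrinking $W$. We show that this ordering satisfies the countable chain condition.

Let $(F_\xi,W_\xi)$, $\xi<\omega_1$, be given. Passing to uncountable subfamilies, we may assume that:

- $\mu(W_\xi)\ge\gamma>0$;
- $F_\xi=F\cup G_\xi$, where the $G_\xi$ are pairwise disjoint and of the same size;
- for $\xi<\eta$, the set $W_\xi$ does not depend on the coordinates in $G_\eta$;
- $\mu(W_\xi\cap W_\eta)>\gamma^2/2$ for all $\xi,\eta$.

For the last item, note that any infinite family of sets of measure at least $\gamma$ contains such a pair, and apply the Dushnik–Miller relation $\omega_1\to(\omega_1,\omega)^2$.

Fix $\eta$ with infinitely many predecessors. For $\xi<\eta$, let $W'_\xi$ be the intersection of all images of $W_\eta$ under sign changes in $G_\xi$. The set $W_\eta$ can be approximated in measure by sets depending on finitely many coordinates, and the $G_\xi$ are disjoint and of fixed size. Hence $\mu(W_\eta\setminus W'_\xi)<\gamma^2/2$ for some $\xi<\eta$. Then $(F_\xi\cup F_\eta,\ W_\xi\cap W'_\xi)$ strengthens both pairs, as required.

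Under $\mathrm{MA}_{\aleph_1}$, every uncountable subset of such an ordering has an uncountable centred subset [17]. Apply this to the pairs $(\{\alpha\},C_\alpha)$. We obtain an uncountable $I'\subset I$ such that, for each finite $F\subset I'$, every sign pattern on $F$ occurs with positive probability inside $\bigcap_{\alpha\in F}C_\alpha$.

On this intersection, $\sum_F a_\alpha(f_\alpha-b)\ge c\sum_F|a_\alpha|$ for the signs of the $a_\alpha$, while the same sum is at most $-c\sum_F|a_\alpha|$ for the opposite signs. By (1.2), $\rho(\sum_F a_\alpha v_\alpha)\ge c\sum_F|a_\alpha|$. ∎

## § 2. Inconsistent systems of convex inequalities

**1. Linear mean derivatives.** For an infinite cardinal $\lambda$, consider the following condition on $p$.

$(\mathrm R_\lambda)$ *There are non-empty $\rho$-bounded sets $B_0,B_1,\dots$ whose union spans a $\rho$-dense subspace of $E$, and none of which contains an $\ell^1$-family of cardinality $\lambda$.*

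THEOREM 2.1.

I (ZF + DC). *Under $(\mathrm R_{\aleph_0})$ there is a sequence $(v_n)$ for which $L_\omega$ is linear and $L_n\to L_\omega$ uniformly on each $B_j$.*

II (ZFC). *If $\kappa$ is uncountable and $(\mathrm R_{\kappa^+})$ holds, there is a family of length $\theta<\kappa^+$ for which $L_\theta$ is linear.*

III (ZFC + $\mathrm{MA}_{\aleph_1}$). *Assertion II holds also for $\kappa=\aleph_0$.*

Proof. I. Let $j(n)$ take every natural value infinitely often. By DC choose $v_n\in B_{j(n)}$ with
$$\delta_n(v_n)\ge\tfrac12\sup_{B_{j(n)}}\delta_n. \tag{2.1}$$
For fixed $j$, the numbers $\sup_{B_j}\delta_n$ decrease. If their limit were positive, Lemma 1.3 with $I=\{n:j(n)=j\}$ would give an infinite $\ell^1$-family in $B_j$. So they tend to zero.

Hence $\delta_\omega$ vanishes on every $B_j$, and therefore on $E$. Thus $L_\omega$ is linear. Since $L_\omega(w)=-L_\omega(-w)\ge-L_n(-w)$, we also have
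$$0\le L_n-L_\omega\le2\delta_n, \tag{2.2}$$
which gives the uniform convergence.

II. As long as $L_\alpha$ is not linear, we can choose integers $j(\alpha)\ge0$, $k(\alpha)\ge1$ and a vector $v_\alpha\in B_{j(\alpha)}$ with $\delta_\alpha(v_\alpha)\ge1/k(\alpha)$. Suppose this continues for all $\alpha<\kappa^+$. The ordinals of cofinality $\omega_1$ form a stationary subset of $\kappa^+$, so $(j(\alpha),k(\alpha))$ is constant on a stationary set of them. Lemma 1.4 then contradicts $(\mathrm R_{\kappa^+})$.

III. If the same process continues for all $\alpha<\omega_1$, then $j(\alpha)$ is constant on an uncountable set, and Lemma 1.5 gives a contradiction. ∎

**2. The basic theorem.** We recall the setting of [22]. The spaces $Y,Z$ are linear topological spaces, ordered by convex cones $N,M$ containing $0$. The maps $T:D\to Y$ and $S:D\to Z$ are convex on a non-empty convex set $D$. The sets $V_0\subset Y$ and $W_0\subset Z$ have $0$ in their closures, and $N+V_0$, $M+W_0$ are convex. The system under study is
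$$x\in D,\qquad -Tx\in N+V_0,\qquad -Sx\in M+W_0. \tag{2.3}$$

In $E=Y\times Z$ form the convex set
$$A=\{(Tx+y,\ Sx+z):\ x\in D,\ y\in N+V_0,\ z\in M+W_0\}.$$
The system is inconsistent exactly when $0\notin A$. Condition (GS) says that some point $e=(0,\bar z)$ is interior to $A$.

By a *multiplier* we mean a continuous linear form $\ell(y,z)=g(y)+h(z)$ with $\ell\ge0$ on $A$ and $\ell(e)=1$. We have $A+N\times M\subset A$, and every $(Tx,Sx)$ lies in the closure of $A$. So $g$ and $h$ are positive, $h\ne0$, and
$$g(Tx)+h(Sx)\ge0\qquad(x\in D).$$
This is Tuy's conclusion.

LEMMA 2.1. *Let $A$ be any convex subset of a linear topological space, with $0\notin A$ and $e$ interior to $A$. Then*
$$p(w)=\inf\{t\in\mathbb R:\ te-w\in sA\ \text{ for some } s>0\} \tag{2.4}$$
*is continuous and sublinear, and $p(w+te)=p(w)+t$. Its linear minorants are exactly the continuous linear forms $\ell$ with $\ell\ge0$ on $A$ and $\ell(e)=1$.*

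Proof. The set $C=\bigcup_{s>0}sA$ is stable under addition and positive scaling. It contains $e$ and omits $0$, so $te\in C$ exactly when $t>0$.

For each $w$ we have $te-w\in C$ for large $t$. If $te-w$ and $t'e+w$ both belong to $C$, then $t+t'>0$. Thus $p$ is finite. It is clearly sublinear and satisfies the translation identity. It is at most $1$ on the neighbourhood $e-A$ of $0$, hence continuous.

Since $p(\pm e)=\pm1$ and $p\le0$ on $-A$, every linear minorant has the stated properties. Conversely, for such a form $\ell$, the relation $te-w\in C$ gives $\ell(w)\le t$. ∎

THEOREM 2.2. *Suppose that (2.3) is inconsistent and satisfies (GS), and let $p$ be given by (2.4).*

I (ZF + DC). *Under $(\mathrm R_{\aleph_0})$ there are $v_0,v_1,\ldots\in Y\times Z$ such that*
$$g(y)+h(z)=\lim_{n\to\infty}2^{-n}\sum_{\varepsilon_i=\pm1}p^{\,\varepsilon_0v_0,\dots,\varepsilon_{n-1}v_{n-1}}(y,z) \tag{2.5}$$
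*defines a multiplier.*

II (ZFC). *With no further hypothesis, some mean derivative of $p$ is a multiplier. If $\kappa$ is uncountable and $(\mathrm R_{\kappa^+})$ holds, at most $\kappa$ directions are needed.*

III (ZFC + $\mathrm{MA}_{\aleph_1}$). *Under $(\mathrm R_{\aleph_1})$, a family of countable length suffices.*

Proof. By Lemma 2.1, every linear mean derivative is a multiplier, so Theorem 2.1 applies. For the first assertion of II, take every $B_j$ to be the unit ball of $\rho$, and take an uncountable $\kappa\ge|E|$. Then $(\mathrm R_{\kappa^+})$ holds trivially. ∎

Part II contains [22, Theorem 2.3].

When $Y$ and $Z$ are normed, $\rho$ is dominated by a multiple of the norm. A norm-bounded $\ell^1$-family for $\rho$ is then an $\ell^1$-family for the norm. Using the unit balls of $Y\times\{0\}$ and $\{0\}\times Z$, we see that *$(\mathrm R_\lambda)$ holds for every system if neither $Y$ nor $Z$ contains an $\ell^1$-family of cardinality $\lambda$.*

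Remarks. 1. Suppose in Part I that all $B_j$ equal one set $B$, and put
$$R_n=\sup_{u_i\in B}\ \frac1n\int\rho\Big(\sum_{i<n}\varepsilon_iu_i\Big)\,d\mu .$$
By (1.2) and (1.3), $\sum_{i<n}\delta_i(v_i)\le nR_n$. By (2.1), $\sup_B\delta_n\le2R_n$. So by (2.2), *the error at step $n$ of (2.5) is at most $4R_n$ on $B$.* On the unit ball of a space of Rademacher type $s>1$ it is $O(n^{1/s-1})$, whatever the dimension.

2. Formula (2.5) uses only translations, subtraction of constants, sequential limits and finite averages. The multiplier is therefore measurable for every translation invariant $\sigma$-algebra for which $p$ is measurable.

**3. The number of directions.** To a continuous sublinear function $q$ on a normed space $Y$ we attach the system with
$$D=Y,\quad Tx=x,\quad N=V_0=\{0\},\quad Z=\mathbb R,\quad Sx=q(-x),\quad M=[0,\infty),\quad W_0=(0,\infty).$$
We call it the *system of $q$*. Here $A=\{(y,z):z>q(-y)\}$. The system is inconsistent, satisfies (GS) with $e=(0,1)$, and has $p(y,z)=q(y)+z$. Its multipliers correspond to the linear minorants of $q$.

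THEOREM 2.3 (ZFC). *Let $Y$ be a normed space and $\kappa$ an infinite cardinal. If $\kappa=\aleph_0$, assume $\mathrm{MA}_{\aleph_1}$. The following are equivalent:*

1) *every inconsistent system (2.3) with constraint space $Y$ and $Z=\mathbb R$ that satisfies (GS) has a multiplier which is a mean derivative of $p$ along a family of length less than $\kappa^+$;*

2) *$Y$ contains no $\ell^1$-family of cardinality $\kappa^+$.*

Proof. Theorem 2.2 gives 2) ⇒ 1).

Conversely, let $(y_\gamma)_{\gamma<\kappa^+}$ be an $\ell^1$-family in $Y$. Let $\pi_\gamma$ be the coordinates on a separate copy of $\{-1,1\}^{\kappa^+}$. The assignment $y_\gamma\mapsto\pi_\gamma$ defines a bounded operator from the span of the family into $L^\infty$. As $L^\infty$ is an injective Banach space, it extends to a bounded operator $J$ on $Y$. Consider the system of $q(y)=\operatorname{ess\,sup}Jy$.

Let $v_\alpha=(y'_\alpha,z_\alpha)$, $\alpha<\theta<\kappa^+$, be any family. Each $Jy'_\alpha$ depends on countably many coordinates, so some coordinate $\gamma$ is used by none of them. Let $H$ be the subspace of those $(y,z)$ for which $Jy$ does not depend on $\gamma$, and put $u=(y_\gamma,0)$. Then
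$$p(w+tu)=p(w)+|t|\qquad(w\in H,\ t\in\mathbb R).$$
Since every $v_\alpha$ lies in $H$, this identity passes by induction to every $P_\alpha$. Hence $L_\theta(u)=L_\theta(-u)=1$, and $L_\theta$ is not linear. ∎

## § 3. Extension and multiplier theorems under dependent choice

This section takes place in ZF + DC.

**1. The spaces.** A normed space is of *class* (R) if it has a dense subspace spanned by countably many bounded sets, none of which contains a sequence equivalent to the basis of $\ell^1$. The class is stable under finite products. Every continuous sublinear function on such a space satisfies $(\mathrm R_{\aleph_0})$.

The class contains all separable spaces and all spaces without an $\ell^1$-sequence. In particular it contains the Asplund spaces, understood as Banach spaces whose separable subspaces have separable duals.

It also contains non-separable spaces with copies of $\ell^1$. An example is the space of right-continuous functions on $[0,1]$ with left limits, under the supremum norm. It is generated by the indicators of the intervals $[t,1]$. Every sequence of these has a monotone subsequence, whose alternating sums are bounded.

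**2. The extension theorem.**

THEOREM 3.1. *Let $E$ be a subspace of a space of class* (R), *and $q$ a continuous sublinear function on $E$. Every linear form $f\le q$ on a subspace $F\subset E$ extends to a linear form $\ell\le q$ on $E$.*

Proof. The function
$$q_1(w)=\inf_{d\in F}[q(w+d)-f(d)]$$
is sublinear, with $-q(-w)\le q_1(w)\le q(w)$, and $q_1\le f$ on $F$. Choose $c$ with $|q_1|\le c\|\cdot\|$. On the ambient space put
$$p(w)=\inf_{d\in E}[\,q_1(d)+c\|w-d\|\,]. \tag{3.1}$$
Then $p$ is continuous and sublinear, and $p\le q_1$ on $E$. Theorem 2.1(I) gives a linear $\ell\le p$. Thus $\ell\le q$ on $E$ and $\ell\le f$ on $F$. The latter forces $\ell=f$ on $F$. ∎

COROLLARY 3.1. *A Banach space in which norm-preserving extension of linear forms fails contains a copy of $\ell^1$. In particular, so does every non-zero Banach space with trivial dual.*

**3. Multipliers without (GS).** With the axiom of choice, the next criterion is a known consequence of separation; compare [7, Theorem 2].

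THEOREM 3.2. *Let $Y,Z$ be of class* (R), *let $A$ be the set attached to (2.3), and let $e=(0,\bar z)$ be arbitrary. A multiplier exists if and only if $-e$ is not in the closure of $C_0=\bigcup_{s\ge0}sA$.*

Proof. Necessity is clear. Conversely, choose an open ball $U$ about $0$ with $(U-e)\cap C_0=\emptyset$. The open convex set $A'=C_0+e+U$ contains $e$ and omits $0$. Lemma 2.1 and Theorem 2.1(I) give a continuous linear $\ell$ with $\ell\ge0$ on $A'$ and $\ell(e)=1$. For $a\in A$ we get $s\ell(a)+1\ge0$ for all $s\ge0$. Hence $\ell(a)\ge0$. ∎

## § 4. Cases in which the Hahn–Banach Theorem cannot be avoided

We continue in ZF + DC. For a normed space $Y$, let $\mathrm B(Y)$ be the statement that every inconsistent system (2.3) with constraint space $Y$ and $Z=\mathbb R$ that satisfies (GS) has a multiplier. Let (HB) be the statement that every sublinear function on a linear space has a linear minorant. The passage from $q$ to $q_1$ above shows that (HB) is equivalent to the usual Hahn–Banach Theorem.

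LEMMA 4.1.

(a) *$\mathrm B(Y)$ holds if and only if every continuous sublinear function on $Y$ has a linear minorant.*

(b) *This property passes to subspaces, and to images under continuous linear surjections.*

(c) *If $\mathrm B(\ell^1(\Gamma))$ holds and the set $\Gamma$ can be mapped onto a linear space $V$, then every sublinear function on $V$ has a linear minorant.*

Proof. (a) In one direction use the system of $q$. In the other, take a linear minorant of (2.4) on $Y\times\{0\}$ and extend it by $\ell(e)=1$. The translation identity of Lemma 2.1 shows that $\ell\le p$.

(b) For subspaces use (3.1). For a surjection $\pi$, a linear minorant of $q\circ\pi$ vanishes on $\ker\pi$, so it factors through $\pi$.

(c) Let $q$ be sublinear on $V=\{v_\gamma:\gamma\in\Gamma\}$. Send the $\gamma$-th unit vector to
$$\frac{v_\gamma}{1+|q(v_\gamma)|+|q(-v_\gamma)|}.$$
This defines a linear map $\pi$ of the finitely supported elements of $\ell^1(\Gamma)$ onto $V$, and $q\circ\pi$ is continuous. By (a) and (b) it has a linear minorant, which factors as before. ∎

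**1. Excluding a separable space.**

THEOREM 4.1. *Let $F$ be a separable Banach space. Consider the assertion that $\mathrm B(Y)$ holds for every Banach space $Y$ containing no isomorphic copy of $F$. If $F$ embeds in $\ell^1$, this assertion is true. Otherwise it is equivalent to* (HB).

Proof. In the first case, a space omitting $F$ omits $\ell^1$, and Theorem 2.2(I) applies.

In the second case every $\ell^1(\Gamma)$ omits $F$, because each of its separable subspaces is supported on a countable set. Lemma 4.1(c) then gives (HB). The converse follows from Lemma 4.1(a). ∎

**2. Duals of separable spaces.**

THEOREM 4.2. *Let $X$ be a separable Banach space.*

I. *If $X$ contains no copy of $\ell^1$, then $\mathrm B(X^*)$ holds.*

II. *Otherwise $\mathrm B(X^*)$ is equivalent to $\mathrm B(\ell^1(2^{\mathbb N}))$. It then implies that there is a finitely additive probability on all subsets of $\mathbb N$ which vanishes on finite sets.*

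If ZF is consistent, the existence of such a probability is not provable in ZF + DC [20]. So the condition in I is exact.

Proof. I. The unit ball $K$ of $X^*$ is compact and metrizable in the weak\* topology. Fix a countable base of $K$. Let $q_0$ be sublinear on $X^*$ with $|q_0|\le c\|\cdot\|$. For sublinear $q$ write $\Delta_q(y)=q(y)+q(-y)$.

Enumerate the pairs $(U,\eta)$, with $U$ basic and $\eta>0$ rational. At step $n$, choose a sublinear $q_{n+1}\le q_n$ with $\Delta_{q_{n+1}}\le\eta$ on $U$ if there is one, and put $q_{n+1}=q_n$ otherwise. Then $q_\infty=\inf q_n$ has the following property: if some sublinear $q\le q_\infty$ satisfies $\Delta_q\le\eta$ on $U$, so does $q_\infty$.

Fix $\eta$. Remove from $K$ all basic sets on which $\Delta_{q_\infty}\le\eta$, and suppose that the remaining closed set $F$ is non-empty. For every sublinear $q\le q_\infty$ and every basic $U$ meeting $F$, there is then $y\in U$ with $\Delta_q(y)>\eta$. Necessarily $y\in F$.

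Starting from $q=q_\infty$, treat in turn each basic $U$ meeting $F$:

- choose $y'_U\in U\cap F$ and replace $q$ by $q^{y'_U}$;
- choose $y_U\in U\cap F$ with $\Delta_q(y_U)>\eta$;
- replace $q$ by $q^{y_U}$ or $q^{-y_U}$, so that afterwards $|q(y_U)-q(y'_U)|>\eta/2$.

The last step is possible because the two resulting values at $y_U$ differ by more than $\eta$. By Lemma 1.1, the infimum of these functions restricts to a linear form $k$, of norm at most $c$, on the span of the chosen points. Moreover $|k(y_U)-k(y'_U)|>\eta/2$ for every $U$ treated.

By Helly's lemma, which needs only finite-dimensional separation, $k$ agrees on any finite set with an element of $X$ of norm at most $c+1$. So there is a bounded sequence $(x_n)$ in $X$ with $y(x_n)\to k(y)$ at every chosen point $y$. Since $X$ omits $\ell^1$, Rosenthal's theorem gives a subsequence converging pointwise on $K$.

The limit is of the first Baire class, yet its restriction to $F$ has no point of continuity. This contradicts Baire's theorem. Hence $F$ is empty for every $\eta$, and $q_\infty$ is a linear minorant of $q_0$.

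II. The set $2^{\mathbb N}$ can be mapped onto $X^*$. So $\mathrm B(\ell^1(2^{\mathbb N}))$ implies $\mathrm B(X^*)$, by Lemma 4.1.

Conversely, restriction to a copy of $\ell^1$ maps $X^*$ onto $\ell^\infty$, by Theorem 3.1 applied to $X$. Thus $\mathrm B(X^*)$ implies $\mathrm B(\ell^\infty)$. Index the coordinates of $\ell^\infty$ by the countably many continuous maps $\chi:2^{\mathbb N}\to\{-1,1\}$. Then
$$a\longmapsto\Big(\sum_ta_t\,\chi(t)\Big)_\chi$$
embeds $\ell^1(2^{\mathbb N})$ isometrically in $\ell^\infty$, which gives the equivalence. Finally, a linear minorant of $\limsup$ on $\ell^\infty$ yields the required probability. ∎

Remark. If ZF is consistent, DC cannot simply be omitted from Theorem 2.2(I). Take the permutation model whose atoms form a countable atomless Boolean algebra, with all its automorphisms and finite supports. In this model the algebra contains no infinite sequence of distinct elements.

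It also carries no finitely additive probability. Such a probability would be supported by a finite subalgebra. For each atom $a$ of that subalgebra, it would take the same value on all $b$ with $0<b<a$. Dividing $a$ into two parts and into three parts shows that $a$ has measure zero.

By the Jech–Sochor theorem [14], an algebra with both properties exists in a model of ZF. On its space of simple functions, let $q$ be the maximum value. The indicators, together with $e$, show that the system of $q$ satisfies $(\mathrm R_{\aleph_0})$. A multiplier would give a probability on the algebra, so there is none. For the relations between (HB), DC and measures on Boolean algebras, see [13].
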